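# Sharp Generalization Rates for Regularized Adversarial Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Gao and Xie smooth adversarial training by charging the adversary a $\phi$-divergence penalty of level $\eta$. Their generalization bound does not depend on this penalty. We ask how much data the penalty saves, and answer with matching upper and lower bounds. In the worst case, the regularized adversary inflates the complexity of a loss class at scale $\gamma$ by a factor of order $1+\omega(\gamma/\eta)$, where $\omega$ is an explicit modulus of $\phi$. For entropic regularization the factor is $1+\gamma/\eta$, so scales below $\eta$ are unaffected. For classes with Rademacher complexity $n^{-1/p}$, $p>2$, this gives sharp rates with a phase transition at $p=3$. For real-valued classes of finite pseudo-dimension, one formula gives the rate for every $\phi$, $\eta$ and $n$, up to universal constants.

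## 1. Introduction

Adversarial training minimizes the largest loss over a ball $\mathbb B_\rho(z)$ around each data point. This maximum is hard to compute, and its empirical minimizer can overfit even on a class of VC dimension one [12]. To address the first difficulty, Wang, Gao and Xie [18] regularize the $\infty$-Wasserstein formulation of the problem. In their model a loss $f$ becomes
$$
\psi(f;z)=\sup\Big\{\mathbb E_{\nu_z}\big[\zeta f-\eta\phi(\zeta)\big]:\ \zeta\ge0,\ \mathbb E_{\nu_z}\zeta=1\Big\},\tag{1}
$$
where $\nu_z$ is the uniform distribution on $\mathbb B_\rho(z)$. Training minimizes $\widehat R(f)=\frac1n\sum_i\psi(f;z_i)$ over a class $\mathcal F$, as a proxy for $R(f)=\mathbb E_{z\sim\mathbb P}\,\psi(f;z)$.

The bound on $R-\widehat R$ in [18, Section 5] is the same for every $\eta$ and every strictly convex $\phi$. Yet, for the regularizers recommended there, (1) moves from an average to an essential supremum as $\eta$ decreases. We therefore ask: *how do the divergence and the regularization level determine the amount of data needed?* Our answer has three parts.

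**Complexity at a single scale.** Suppose the Rademacher complexity of $\mathcal F$ on $M$ points is a small multiple of $\gamma$. Then the regularized class has fat-shattering dimension $O\big(M(1+\omega(\gamma/\eta))\big)$ at scale $\gamma$. This is optimal for every divergence with $\phi(1/2)<\infty$ (Theorem 1).

**Classes of finite pseudo-dimension.** Let $\Gamma(a)$ be the value of (1) for the indicator of a set of relative volume $a$. For pseudo-dimension $v$, the worst-case rate is the root mean square of $\Gamma(1),\Gamma(\frac12),\Gamma(\frac14),\dots$ over the first $\lceil n/v\rceil$ terms (Theorem 2). This also gives the exact level of $\eta$ below which learning within the class can fail.

**Nonparametric classes.** For Rademacher complexity $n^{-1/p}$ with $p>2$, we obtain sharp rates for indicator, quadratic and entropic regularization (Theorem 3). The entropic rate is $n^{-1/p}+(\eta n)^{-1/2}$ for $p<3$ and $n^{-1/p}+(\eta n)^{-1/(p-1)}$ for $p>3$.

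### Related Work

**Adversarial generalization.** Rademacher and covering bounds for the unregularized risk appear in [13, 19, 22], and [2] treats finitely many perturbations. Montasser, Hanneke and Srebro [12] showed that proper learners, whose output lies in the class, can fail. Our lower bounds develop their idea of giving each hypothesis its own error region inside a ball. Montasser [11] and Hanneke and Shaeiri [8] recently showed that improper learners based on bagging need sample sizes only linear in the VC dimension for the unregularized zero-one risk. We study uniform convergence and proper learning, which govern the estimator and the confidence bound of [18].

**Between the average and the worst case.** Robey et al. [15] introduced probabilistically robust learning. The closest result to ours is by Raman, Subedi and Tewari [14]. For binary classes, and losses that are $L$-Lipschitz functions of the error probability under a random perturbation, they prove the rate $\widetilde O(L\sqrt{v/n})$. Recent guarantees for distributionally robust optimization [1, 3] concern divergences that reweight the data distribution. Li [10] shows that superlinear growth of $\phi$ governs the estimation of a single worst-case expectation.

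**Techniques.** The proof of Theorem 1 combines a minimum-distance estimator [21], the chain rule for information as used in [20], and the selection bound of [17]. Controlling a relative entropy by the deviations of empirical means is familiar from maximum entropy estimation [5]. We pass from shattering to covering through [16].

**Notations.** The letters $c,C$ denote positive universal constants, and $c_p,C_p$ may depend on $p$. We write $\asymp$ and $\asymp_p$ for equality up to such constants. With independent uniform signs $\varepsilon_i$, let
$$
\mathfrak R_k(\mathcal F)=\sup_{z_1,\dots,z_k}\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_{i=1}^k\varepsilon_if(z_i).
$$
Points $z_1,\dots,z_N$ are $\gamma$-shattered by $\mathcal F$ if there are levels $y_i$ and functions $f_\sigma\in\mathcal F$, $\sigma\in\{\pm1\}^N$, with $\sigma_i(f_\sigma(z_i)-y_i)\ge\gamma$ for all $i$ and $\sigma$. The supremum of such $N$ is $\mathrm{fat}_\gamma(\mathcal F)$. The pseudo-dimension is $\sup_{\gamma>0}\mathrm{fat}_\gamma(\mathcal F)$.

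## 2. The Regularized Risk and Two Characteristics of a Divergence

As in [18], $\phi:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, with $\phi(1)=0$ and $\phi(t)=\infty$ for $t<0$. A loss class $\mathcal F$ is a countable, uniformly bounded family of measurable functions on a set $\mathcal Z\subseteq\mathbb R^d$ that contains the balls around all possible data points. Unperturbed labels can be appended without changing any argument. Our lower bounds take $\mathcal Z=\mathbb R^d$, with any $d\ge1$, any norm and any $\rho>0$.

Write $\mathcal G=\{\psi(f;\cdot):f\in\mathcal F\}$. For $n$ independent observations from $\mathbb P$, define
$$
U_n(\mathcal F)=\sup_{\mathbb P}\mathbb E\sup_{f\in\mathcal F}|R(f)-\widehat R(f)|,\qquad
\mathcal E_n(\mathcal F)=\inf_{\widehat f}\sup_{\mathbb P}\mathbb E\big[R(\widehat f)-\inf_{\mathcal F}R\big].
$$
The infimum ranges over all rules with values in $\mathcal F$, including randomized ones. Empirical risk minimization and symmetrization give $\mathcal E_n\le U_n$ and $U_n\le4\mathfrak R_n(\mathcal G)+n^{-1/2}$ for losses in $[0,1]$. We will bound $U_n$ from above and $\mathcal E_n$ from below.

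**Definition 1 (Modulus and Profile).** For $x>0$, the *modulus* of $\phi$ is
$$
\omega(x)=\sup\Big\{\log\frac{t'}t:\ 1\le t\le t',\ s\in\partial\phi(t),\ s'\in\partial\phi(t'),\ s'-s\le x\Big\}.
$$
The *profile* is $\Gamma(a)=\psi(\mathbf 1_E;z)$, where $\nu_z(E)=a$. We write
$$
\Gamma_j=\Gamma(2^{-j}),\qquad A_m=\Big(\frac1m\sum_{j=0}^{m-1}\Gamma_j^2\Big)^{1/2}.
$$

Thus $\omega(\gamma/\eta)$ measures how much further the adversary concentrates in return for an extra loss of $\gamma$. By Jensen's inequality, two-valued densities suffice for an indicator, so for $0<a<1$,
$$
\Gamma(a)=\sup_{0\le q\le1}\Big\{q-\eta a\,\phi\Big(\frac qa\Big)-\eta(1-a)\,\phi\Big(\frac{1-q}{1-a}\Big)\Big\}.\tag{2}
$$
Since (1) is monotone in $f$, the profile is nondecreasing. Also $a\le\Gamma(a)\le1$.

### 2.1. Discussions

We evaluate both quantities for the five regularizers of [18].

**Example 1 (Indicator).** If $\phi=0$ on $[0,1/\alpha]$ and $\phi=\infty$ elsewhere, then $\omega(x)=\log(1/\alpha)$ and $\Gamma(a)=\min\{1,a/\alpha\}$.

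**Example 2 (Entropic).** If $\phi(t)=t\log t-t+1$, then $\omega(x)=x$ and $\Gamma(a)=\eta\log(1+a(e^{1/\eta}-1))$. Hence $1+\eta\log a\le\Gamma(a)\le ae^{1/\eta}$.

**Example 3 (Quadratic).** If $\phi(t)=(t-1)^2/2$, then $\omega(x)=\log(1+x)$ and $1-\eta/(2a)\le\Gamma(a)\le a(1+1/(2\eta))$. The lower bound takes $q=1$ in (2), and the upper bound drops its last term.

**Example 4 (Absolute Value and Hinge).** For $\phi(t)=|t-1|$ and $\phi(t)=(t-1)_+$, we have $\omega\equiv\infty$. For $a>0$ the profiles are $a+(1-2\eta)_+(1-a)$ and $a+(1-\eta)_+(1-a)$, respectively.

Summing the bounds on the profile gives
$$
A_m^2\asymp\min\Big\{1,\frac{1+\omega(1/\eta)}m\Big\}\qquad\text{in Examples 1–3.}\tag{3}
$$

## 3. Complexity at a Single Scale

Our first result compares the regularized and ordinary problems at a common accuracy $\gamma$. Its proof is in Appendix EC.2.

**Theorem 1 (Inflation of Complexity).** Let $\eta,\gamma>0$ and let $M\ge1$ be an integer.

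(I) If $\mathfrak R_M(\mathcal F)\le\gamma/18$, then
$$
\mathrm{fat}_\gamma(\mathcal G)\le M\big(12+40\,\omega(\gamma/\eta)\big).
$$

(II) Suppose $\phi(1/2)<\infty$ and $M\ge M_0$, a universal constant. Then the supremum of $\mathrm{fat}_\gamma(\mathcal G)$ over classes with $\mathfrak R_M(\mathcal F)\le\gamma/18$ is at least $cM(1+\omega(\gamma/\eta))$. This includes the case $\omega=\infty$.

The hypothesis in (I) implies $\mathrm{fat}_\gamma(\mathcal F)<M$, so $1+\omega(\gamma/\eta)$ is the price of the adversary. It involves neither the input dimension nor any smoothness of the loss. In (II) the losses share a fixed background function whose size may depend on $\phi$, $\eta$ and $\gamma$.

The idea behind (I) is to describe a loss by drawing attacks from its own worst-case distribution. After $M$ draws, we know an affine approximation of $\psi$ whose average error is a fraction of $\gamma$. Meanwhile the earlier draws predict the later ones, so an average draw reveals only $O(1+\omega(\gamma/\eta))$ nats. Shattering $N$ points would require of order $N$ nats.

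**Remark 1 (Role of the Entropy).** Inequality (5) below shows that a finite modulus grows at most linearly. Taking $t=1$ and $s=0$ in Definition 1 then shows that $\phi$ grows at least like $t\log t$. Entropic regularization therefore has the slowest growth for which the inflation is finite.

## 4. Classes of Finite Pseudo-Dimension

Here the rate can be determined for every divergence. Proofs are in Appendix EC.3.

**Theorem 2 (Root-Mean-Square Law).** Let $n\ge v\ge1$ be integers and $m=\lceil n/v\rceil$.

(I) Every class of $[0,1]$-valued losses with pseudo-dimension at most $v$ satisfies $U_n(\mathcal F)\le CA_m$.

(II) There is a class of $\{0,1\}$-valued losses with pseudo-dimension at most $v$, independent of $\phi$, $\eta$ and $n$, for which $\mathcal E_n(\mathcal F)\ge A_m/16$.

For a real-valued loss, $\psi$ is not a function of one error probability. The following inequality explains why indicators nevertheless determine the rate. For $t\ge1$, let $\psi_t$ denote (1) with the additional constraint $\zeta\le t$.

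**Proposition 1 (Budget Inequality).** Fix $z$ and $f$ with $0\le f\le1$. Then $0\le\psi-\psi_t\le\Gamma(1/t)$. Moreover, for all $1\le t_1<\dots<t_L$,
$$
\sum_{l=1}^{L-1}\frac{\psi_{t_{l+1}}-\psi_{t_l}}{\Gamma(1/t_l)}\le1.
$$

The first assertion bounds each summand by one, and the second says that all summands share this bound. Since $A_m\to\Gamma(0+)$, Theorem 2 also identifies when learning is possible. Write $\phi'(\infty)=\lim_{t\to\infty}\phi(t)/t$.

**Corollary 1 (Critical Regularization Level).** Every $[0,1]$-valued class of finite pseudo-dimension satisfies $\mathcal E_n\to0$ if and only if
$$
\eta\,\big(\phi'(\infty)-\phi'_-(1)\big)\ge1.
$$

### 4.1. Discussions

Theorem 2 gives the following worst-case rates, each capped at one.

| Regularizer | Rate |
|---|---|
| Indicator | $\sqrt{v\log(e/\alpha)/n}$ |
| Entropic | $\sqrt{v(1+1/\eta)/n}$ |
| Quadratic | $\sqrt{v\log(e+1/\eta)/n}$ |
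| Absolute value | $\sqrt{v/n}+(1-2\eta)_+$ |
| Hinge | $\sqrt{v/n}+(1-\eta)_+$ |

Thus a schedule $\eta_n\to0$ guarantees generalization exactly when $1/\eta_n=o(n/v)$ in the entropic case, and when $\log(1/\eta_n)=o(n/v)$ in the quadratic case.

Other exponents occur at the critical level. Take $\eta=1$, $\phi=0$ on $[0,1]$, and $\phi'(t)=1-(1+\log t)^{-b}$ for $t\ge1$, where $0<b\le1/2$. Then $q=1$ is optimal in (2), and $\Gamma_j\asymp(1+j)^{-b}$. The rate has order $m^{-b}$ for fixed $b<1/2$, and $\sqrt{\log(em)/m}$ for $b=1/2$.

**Remark 2 (Comparison with Lipschitz Bounds).** For zero-one losses and entropic regularization, the bound of [14] has the factor $L=\eta(e^{1/\eta}-1)$, whereas the true factor is $\sqrt{1+1/\eta}$. For such Lipschitz profiles, Haussler's packing bound [9] would already improve $L$ to $\sqrt{\log(eL)}$. Theorem 2 also covers real-valued losses and non-Lipschitz profiles, and it is sharp in every case.

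## 5. Nonparametric Classes

For $v\ge1$ and $p\ge2$, consider classes of $[0,1]$-valued losses such that
$$
\mathfrak R_k(\mathcal F)\le(v/k)^{1/p}\quad\text{for all }k\ge1.\tag{4}
$$
Define
$$
V(\gamma)=v\gamma^{-p}\big(1+\omega(\gamma/\eta)\big),\qquad D_n=\int_0^1\min\Big\{1,\sqrt{V(\gamma)/n}\Big\}\,d\gamma .
$$
The next result is proved in Appendix EC.4.

**Theorem 3 (Nonparametric Rates).**

(I) For every $\phi$ and every class satisfying (4), $U_n(\mathcal F)\le C_pD_n$.

(II) Let $p>2$, and let $\phi$ be the indicator, entropic or quadratic regularizer. For all $\eta$, $v$ and $n$, some class satisfying (4) has $\mathcal E_n(\mathcal F)\ge c_pD_n$.

To evaluate the integral, put $x=v/n\le1$. For $p>2$, the indicator and quadratic rates are $(x\log(e/\alpha))^{1/p}$ and $(x\log(e+x^{1/p}/\eta))^{1/p}$, capped at one. For entropic regularization, put $y=v/(\eta n)$. The rate is of constant order if $y\ge1$. Otherwise there are three regimes.

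**Case 1: $2<p<3$.** Here $D_n\asymp_p x^{1/p}+y^{1/2}$. The adversary's contribution comes from the coarsest scales. The ordinary rate $x^{1/p}$ is retained exactly when $\eta$ is at least of order $x^{1-2/p}$.

**Case 2: $p=3$.** Here $D_n\asymp x^{1/3}+y^{1/2}\log(e/y)$. All dyadic scales above $\sqrt y$ contribute equally to the second term, and the logarithm is necessary.

**Case 3: $p>3$.** Here $D_n\asymp_p x^{1/p}+y^{1/(p-1)}$. The adversary's contribution comes from scales near $y^{1/(p-1)}$. The ordinary rate is retained exactly when $\eta$ is at least of order $x^{1/p}$.

**Remark 3 (Comparison with Covering Arguments).** One could replace the ball by $e^{O(1/\eta)}\mathrm{poly}(n)$ sampled perturbations and use sup-norm covers, as in [6, 16]. This pays a factor of about $1/\eta$ at every scale and gives $y^{1/p}$ up to logarithms, which is polynomially worse for small $\eta$ and $y$.

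Part (I) also applies with $p=2$ to norm-bounded linear predictors and networks under a Lipschitz margin loss [7]. The input dimension then enters only through the norm of the perturbed inputs, whereas the bounds in [18] carry a further factor $\sqrt d$.

## 6. Conclusion

The modulus $\omega$ determines how much a regularized adversary inflates complexity at each scale, and the profile $\Gamma$ determines the rate for classes of finite pseudo-dimension. Our lower bounds are worst-case over loss classes and concern proper learners, so particular architectures or improper rules may do better. We have not determined whether Theorem 3(I) is sharp for every divergence when $p>2$.

---

# Supplementary Material

## EC.1. Preliminaries on Empirical Processes

We use symmetrization, contraction, bounded differences, chaining and the basic information inequalities in their standard forms [4]. We also use two packing bounds.

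**(H)** [9, Corollary 3]. For any probability measure $Q$ and $0<\epsilon\le1$, a $[0,1]$-valued class of pseudo-dimension at most $v$ contains an $\epsilon$-net in $L_1(Q)$ of size at most $e(v+1)(2e/\epsilon)^v$. By chaining, it satisfies $\mathfrak R_k\le C\sqrt{v/k}$.

**(RV)** [16, Theorem 4.4, at a fixed scale]. There is a universal $c_0\in(0,1/4]$ with the following property. If $K\ge2$ vectors in $[-1,1]^N$ are pairwise more than $1/2$ apart in sup norm, then $\log K\le CD\log^2(eN/D)$, where $D$ is their fat-shattering dimension at scale $c_0$.

**Lemma EC.1.** The sequence $\mathfrak R_k$ is nonincreasing, $k\mathfrak R_k$ is nondecreasing, and $\sum_{k\le M}\mathfrak R_k\le4M\mathfrak R_M$.

*Proof.* For the first claim, write an average as the mean of its leave-one-out averages. The second is Jensen's inequality.

For $k\le M$, repeat each of $k$ points $r=\lfloor M/k\rfloor\ge M/(2k)$ times. A sum of $r$ signs is symmetric and has mean absolute value at least $\sqrt{r/2}$. Jensen's inequality over these absolute values gives $M\mathfrak R_M\ge\sqrt{r/2}\,k\mathfrak R_k$. Hence $\mathfrak R_k\le2\sqrt{M/k}\,\mathfrak R_M$, and we sum over $k$. ∎

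**The tree class.** All our lower bounds use one construction. Fix an integer $v\ge1$ and $\lambda\in(0,1]$. Choose centers $z_{rjb}$ with disjoint balls, indexed by a block $r\in\{1,\dots,v\}$, a depth $j\ge0$ and a bit $b$. In the ball of $z_{rjb}$, fix a region of relative volume $\lambda$. Cut it into $2^j$ cells of equal volume, named by the binary words of length $j+1$ that end in $b$.

For a finitely supported binary array $\sigma=(\sigma_{rj})$, let $h_\sigma$ be the indicator of the union, over all $r$ and $j$, of the cell in block $r$ named $\sigma_{r0}\cdots\sigma_{rj}$. Call this class $\mathcal T_v^\lambda$, and put $\mathcal T_v=\mathcal T_v^1$. On the ball of $z_{rjb}$, the function $h_\sigma$ vanishes if $\sigma_{rj}\ne b$. Otherwise it indicates one cell, of relative volume $\lambda2^{-j}$.

Two points in cells of the same block cannot be shattered. If neither name is a prefix of the other, the pattern $(1,1)$ is missing. Otherwise, the value $1$ at the longer name forces the value $1$ at the other. Hence $\mathcal T_v^\lambda$ has pseudo-dimension at most $v$.

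## EC.2. Proofs of Technical Results in Section 3

We first show that, for integers $j\ge1$ and reals $x,x'>0$,
$$
\omega(jx)\le j\,\omega(x),\qquad\text{and hence}\qquad\omega(x')\le(1+x'/x)\,\omega(x).\tag{5}
$$
Take $1\le t<t'$ with subgradients $s\le s'\le s+jx$. Every $s''\in[s,s']$ is a subgradient at some point of $[t,t']$, namely at a minimizer of $u\mapsto\phi(u)-s''u$ on that interval. Divide $[s,s']$ into $j$ equal parts and add the corresponding logarithmic ratios. This proves (5).

**Proof of Theorem 1(I).** Assume $w:=\omega(\gamma/\eta)<\infty$.

*Step 1: worst-case densities.* We have $\phi'(\infty)=\infty$, since otherwise the slopes of $\phi$ would converge and $\omega$ would be infinite. So the conjugate $u=(\eta\phi)^*$ is finite, convex and nondecreasing, with $1\in\partial u(0)$.

For bounded $f$, the function $\mu\mapsto\mu+\mathbb E_{\nu_z}u(f-\mu)$ has a minimizer $\mu\in[\inf f,\sup f]$. At this point,
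$$
\mathbb E_{\nu_z}u'_-(f-\mu)\le1\le\mathbb E_{\nu_z}u'_+(f-\mu).
$$
A convex combination of these two derivatives is therefore a bounded density $\zeta$ satisfying $(f-\mu)/\eta\in\partial\phi(\zeta)$ pointwise. By the subgradient inequality, $\zeta$ attains (1).

Suppose that $z_1,\dots,z_N$, with $N\ge M$, are $\gamma$-shattered by $\mathcal G$, with levels $y_i$ and losses $f_\sigma$. Let $P_0$ be the law of $(i,z')$, where $i$ is uniform and $z'\sim\nu_{z_i}$. Let $\zeta_\sigma(i,\cdot)$ and $\mu_{\sigma i}$ be the density and multiplier for $(f_\sigma,z_i)$. Put
$$
P_\sigma=\zeta_\sigma P_0,\qquad s_\sigma(i,z')=\big(f_\sigma(z')-\mu_{\sigma i}\big)/\eta.
$$
Every $P_\sigma$ has a uniform first marginal. Writing $Pg$ for $\int g\,dP$, we therefore have
$$
J(\sigma,\tau):=(P_\sigma-P_\tau)(f_\sigma-f_\tau)=\eta\,P_0\big[(\zeta_\sigma-\zeta_\tau)(s_\sigma-s_\tau)\big].
$$
The last integrand is nonnegative, because $\partial\phi$ is monotone.

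*Step 2: $J$ controls relative entropy.* We claim that
$$
\mathrm{KL}\Big(P_\sigma\,\Big\|\,\frac{P_0+P_\tau}2\Big)\le\log4+w+\frac{2w}\gamma J(\sigma,\tau).\tag{6}
$$
The log density ratio is at most $\log2+\log\big(\zeta_\sigma/(1\vee\zeta_\tau)\big)$. Outside $S=\{\zeta_\sigma>2(1\vee\zeta_\tau)\}$, this is at most $\log4$.

On $S$ we have $s_\sigma\ge s_\tau$. Moreover, $\phi$ has a subgradient at $1\vee\zeta_\tau$ that is at least $s_\tau$: take $s_\tau$ if $\zeta_\tau\ge1$, and $0$ otherwise. Definition 1 and (5) give
$$
\log\frac{\zeta_\sigma}{1\vee\zeta_\tau}\le w\Big(1+\frac{\eta(s_\sigma-s_\tau)}\gamma\Big)\quad\text{on }S.
$$
Integrating against $P_\sigma$, and using $\zeta_\sigma\le2(\zeta_\sigma-\zeta_\tau)$ on $S$, proves (6).

*Step 3: sampled attacks reveal little information.* Let $\sigma$ be uniform on $\{\pm1\}^N$. Given $\sigma$, draw $X_1,\dots,X_M$ independently from $P_\sigma$, and let $\widehat P_k$ be the empirical law of the first $k$ draws. Define the seminorm $\|Q\|=\sup_{f,g\in\mathcal F}Q(f-g)$ on signed measures. Let $\widehat\sigma_k$ minimize $\|P_\tau-\widehat P_k\|$ over $\tau$. By symmetrization,
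$$
\mathbb EJ(\sigma,\widehat\sigma_k)\le\mathbb E\|P_\sigma-P_{\widehat\sigma_k}\|\le2\,\mathbb E\|P_\sigma-\widehat P_k\|\le8\mathfrak R_k.\tag{7}
$$
For an arbitrary fixed $\widehat\sigma_0$ we have $J(\sigma,\widehat\sigma_0)\le4\mathfrak R_1$, because $2\mathfrak R_1$ is the sup-norm diameter of $\mathcal F$. Lemma EC.1 now gives
$$
\sum_{k=0}^{M-1}\mathbb EJ(\sigma,\widehat\sigma_k)\le36M\mathfrak R_M\le2M\gamma.
$$
The conditional information $I(\sigma;X_{k+1}\mid X_1,\dots,X_k)$ is at most $\mathbb E\,\mathrm{KL}(P_\sigma\|Q_k)$ for any law $Q_k$ determined by the first $k$ draws. Take $Q_k=(P_0+P_{\widehat\sigma_k})/2$. The chain rule and (6) yield
$$
I:=I(\sigma;\widehat\sigma_M)\le I(\sigma;X_1,\dots,X_M)\le M(\log4+5w).\tag{8}
$$

*Step 4: shattering requires much information.* Define the affine functional
$$
T_{i\tau}(f)=\mathbb E_{\nu_{z_i}}\big[\zeta_\tau(i,\cdot)f-\eta\phi(\zeta_\tau(i,\cdot))\big].
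$$
It is at most $\psi(f;z_i)$, with equality at $f=f_\tau$. So the gaps $B_i(\sigma,\tau)=\psi(f_\sigma;z_i)-T_{i\tau}(f_\sigma)$ are nonnegative, and
$$
\frac1N\sum_i\big(B_i(\sigma,\tau)+B_i(\tau,\sigma)\big)=J(\sigma,\tau).
$$
Let $[\cdot]_\gamma$ denote clipping to $[-\gamma,\gamma]$, and set
$$
G_\tau(\sigma)=\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_i\,[T_{i\tau}(f)-y_i]_\gamma .
$$
Shattering means that $\sigma_i[\psi(f_\sigma;z_i)-y_i]_\gamma=\gamma$. Since clipping is 1-Lipschitz,
$$
\gamma\le J(\sigma,\tau)+G_\tau(\sigma)\quad\text{for all }\sigma,\tau.\tag{9}
$$
For fixed $\tau$, contraction and Jensen's inequality give $\mathbb EG_\tau(\sigma)\le\mathfrak R_N\le\mathfrak R_M$. Changing one sign changes $G_\tau$ by at most $2\gamma/N$. Hence, for $\xi>0$,
$$
\log\mathbb Ee^{\xi G_\tau(\sigma)}\le\xi\mathfrak R_M+\frac{\xi^2\gamma^2}{2N}.
$$
The Donsker–Varadhan inequality, optimized over $\xi$, gives $\mathbb EG_{\widehat\sigma_M}(\sigma)\le\mathfrak R_M+\gamma\sqrt{2I/N}$. Taking $\tau=\widehat\sigma_M$ in (9) and using (7), we obtain
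$$
\gamma\le9\mathfrak R_M+\gamma\sqrt{2I/N}\le\frac\gamma2+\gamma\sqrt{2I/N}.
$$
Thus $N\le8I$, and (8) completes the proof. ∎

**Proof of Theorem 1(II).** Let $v=\lfloor M/M_0\rfloor$. For $M_0$ large, (H) shows that every class $f_0+10\gamma\mathcal T_v^\lambda$ has $\mathfrak R_M\le\gamma/18$. With $f_0=0$ and $\lambda=1$, its regularized class $\gamma$-shatters the $v$ centers $z_{r01}$.

Now let $(t,t')$ be admissible in the definition of $\omega(\gamma/\eta)$, and suppose $K=\lfloor\log_2(t'/t)\rfloor\ge2$. It suffices to shatter $vK$ points.

Take $\lambda=1/(4t)$. In each ball, let $\zeta_0$ equal $2t$ on the chosen region and $2t/(4t-1)\in(1/2,1)$ elsewhere. This is a density, and both values are interior to the domain of $\phi$. Put $f_0=\eta\phi'_+(\zeta_0)$ on the balls and $f_0=0$ outside them. Then $\zeta_0$ attains (1) for $f_0$.

Consider $z=z_{rj1}$ with $j<K$, and $f=f_0+10\gamma h_\sigma$. If $\sigma_{rj}=0$, then $\psi(f;z)=\psi(f_0;z)$. If $\sigma_{rj}=1$, let $E$ be the active cell. Define a density $\zeta$ by replacing $\zeta_0$ on the chosen region with $t+2^jt\mathbf 1_E$. The new values lie in $[t,t']$, and
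$$
\mathbb E_{\nu_z}|\zeta-\zeta_0|\le\tfrac12,\qquad\mathbb E_{\nu_z}[\zeta\mathbf 1_E]\ge\tfrac14.
$$
The slopes of $\eta\phi$ on $(t,t')$ differ by at most $\gamma$, so
$$
\eta\phi(\zeta)-\eta\phi(\zeta_0)-f_0\,(\zeta-\zeta_0)\le\gamma|\zeta-\zeta_0|.
$$
Consequently $\psi(f;z)\ge\psi(f_0;z)-\gamma/2+10\gamma/4=\psi(f_0;z)+2\gamma$. These $vK$ centers are therefore $\gamma$-shattered. ∎

## EC.3. Proofs of Technical Results in Section 4

**Proof of Proposition 1.** Write $\varphi=\eta\phi$, $\nu=\nu_z$ and $W(\zeta)=\mathbb E_\nu[\zeta f-\varphi(\zeta)]$. We claim that for each density $\zeta$ with finite penalty there is a probability measure $\pi$ on $(1,\infty)$ such that
$$
W(\zeta)-\psi_t\le\int_{(t,\infty)}\Gamma(1/u)\,\pi(du)\quad\text{for all }t\ge1.\tag{10}
$$
Put $q=\mathbb E_\nu(\zeta-1)_+=\mathbb E_\nu(1-\zeta)_+<1$. If $q=0$, any $\pi$ works. Otherwise let $\pi(du)=q^{-1}\nu(\zeta>u)\,du$.

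We move the mass above $t$ to the set where $\zeta<1$, by defining
$$
\zeta_t=(\zeta\wedge t)+\theta(1-\zeta)_+,\qquad\theta=q^{-1}\mathbb E_\nu(\zeta-t)_+=\pi((t,\infty)).
$$
This is a density bounded by $t$. On $\{\zeta<1\}$ we have $\zeta_tf\ge\zeta f$ and $\varphi(\zeta_t)\le(1-\theta)\varphi(\zeta)$. Jensen's inequality gives $\mathbb E_\nu\varphi(\zeta\wedge1)\ge\varphi(1-q)$. Using $f\le1$ on $\{\zeta>t\}$, we obtain
$$
\begin{aligned}
W(\zeta)-W(\zeta_t)&\le\int_t^\infty\nu(\zeta>u)\big(1-\varphi'_+(u)\big)\,du-\theta\varphi(1-q)\\
&=\int_{(t,\infty)}\big[q-q\varphi'_+(u)-\varphi(1-q)\big]\,\pi(du).
\end{aligned}
$$
To bound the bracket, put $a=q/(u-1+q)\le1/u$. The function equal to $u$ on a set of measure $a$ and to $1-q$ elsewhere is a density. Hence
$$
\Gamma(1/u)\ge\Gamma(a)\ge au-a\varphi(u)-(1-a)\varphi(1-q)\ge q-q\varphi'_+(u)-\varphi(1-q).
$$
The last step uses $au\ge q$, $a(u-1)\le q$ and $0\le\varphi(u)\le(u-1)\varphi'_+(u)$. This proves (10). Taking the supremum over $\zeta$ gives the first assertion.

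For the second, put $b_l=\Gamma(1/t_l)$, $c_1=1/b_1$, and $c_l=1/b_l-1/b_{l-1}\ge0$ for $l\ge2$. Summation by parts gives
$$
\sum_{l<L}\frac{\psi_{t_{l+1}}-\psi_{t_l}}{b_l}=\sum_{l<L}c_l(\psi_{t_L}-\psi_{t_l})\le\sup_\zeta\sum_{l<L}c_l\big(W(\zeta)-\psi_{t_l}\big).
$$
Since $\sum_{l:\,t_l<u}c_l\le1/\Gamma(1/u)$, inequality (10) bounds the right side by one. ∎

**Proof of Theorem 2(I).** Let $t_l=2^{2^l-1}$ and $b_l=\Gamma(1/t_l)$ for $l\ge0$. Let $L$ be the least integer with $2^L>m$. Define $g_0=\psi_{t_1}$, and $g_l=(\psi_{t_{l+1}}-\psi_{t_l})/b_l$ for $1\le l<L$. Since $b_0=1$, Proposition 1 gives
$$
0\le g_l\le1,\qquad\sum_{l<L}g_l\le2,\qquad0\le\psi-\sum_{l<L}b_lg_l\le\Gamma_m\le A_m.\tag{11}
$$
Fix the sample, and regard each $g_l(f)$ as a vector in $\mathbb R^n$ with inner product $\langle x,x'\rangle=\frac1n\sum_ix_ix_i'$. Let $\bar\nu=\frac1n\sum_i\nu_{z_i}$. We have $|\psi_t(f;z)-\psi_t(f';z)|\le t\,\mathbb E_{\nu_z}|f-f'|$, as well as $t_{l+1}=2t_l^2$ and $b_l\ge1/t_l$. Together with $0\le g_l\le1$, these give
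$$
\|g_l(f)-g_l(f')\|^2\le3t_l^3\,\mathbb E_{\bar\nu}|f-f'|.
$$
Put $s_l(f)=\|g_l(f)\|\vee t_l^{-1}$. The map $g\mapsto g/(\|g\|\vee t_l^{-1})$ is $t_l$ times the projection onto a ball, so it is $t_l$-Lipschitz. By (H), the subset $\{g_l(f)/s_l(f):f\in\mathcal F\}$ of the unit ball has $\epsilon$-entropy at most $Cv(2^l+\log(1/\epsilon))$. Chaining therefore yields
$$
\mathbb EZ_l^2\le\frac{Cv2^l}n,\qquad\text{where}\quad Z_l=\sup_f\frac{|\langle\varepsilon,g_l(f)\rangle|}{s_l(f)}.
$$
By (11), $\sum_ls_l(f)^2\le2+\sum_lt_l^{-2}\le4$ for every $f$. The Cauchy–Schwarz inequality now gives
$$
\mathbb E\sup_f|\langle\varepsilon,\psi(f)\rangle|\le A_m+2\Big(\sum_{l<L}b_l^2\,\mathbb EZ_l^2\Big)^{1/2}\le A_m+C\Big(\frac vn\sum_{l<L}2^lb_l^2\Big)^{1/2}.
$$
For $1\le l<L$, monotonicity gives $2^lb_l^2\le2\sum_{j=2^{l-1}}^{2^l-1}\Gamma_j^2$. Hence $\sum_{l<L}2^lb_l^2\le2mA_m^2$. Since $vm\le2n$, symmetrization finishes the proof. ∎

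**Proof of Theorem 2(II).** We apply Assouad's method to $\mathcal T_v$, for which $\psi(h_\sigma;z_{rjb})=\Gamma_j\mathbf 1\{\sigma_{rj}=b\}$. For $j<m$, set
$$
\beta_j=\frac1{2m}\Big(1+\frac{\Gamma_j^2}{A_m^2}\Big),\qquad\delta_j=(8m\beta_j)^{-1/2}\le\frac12,
$$
so that $\sum_j\beta_j=1$. For a binary array $\theta=(\theta_{rj})_{r\le v,\,j<m}$, let $\mathbb P_\theta$ give $z_{rjb}$ mass $\beta_j(1-\delta_j)/(2v)$ if $b=\theta_{rj}$, and mass $\beta_j(1+\delta_j)/(2v)$ otherwise. The excess risk of $h_\sigma$ is
$$
\frac1v\sum_{r\le v,\,j<m}\Gamma_j\beta_j\delta_j\,\mathbf 1\{\sigma_{rj}\ne\theta_{rj}\}.
$$
If two arrays differ only at $(r,j)$, the relative entropy between their $n$-sample laws is
$$
\frac{n\beta_j\delta_j}v\log\frac{1+\delta_j}{1-\delta_j}\le4m\beta_j\delta_j^2=\frac12.
$$
By Pinsker's inequality, for uniform $\theta$ every rule errs on each coordinate with probability at least $1/4$. Since $\beta_j\delta_j=\sqrt{\beta_j/(8m)}\ge\Gamma_j/(4mA_m)$, the average excess risk is at least $A_m/16$. The argument uses only $n\le mv$, so it also covers $n<v$. ∎

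**Proof of Corollary 1.** By Theorem 2, it suffices to decide when $\Gamma(0+)=0$. Put $s_\infty=\phi'(\infty)$ and $s_-=-\phi'_-(1)\ge0$. If $s_-=\infty$, only $\zeta\equiv1$ has finite penalty, and $\Gamma(a)=a$. Assume that $s_-<\infty$.

If $\eta(s_\infty+s_-)<1$, fix a small $q>0$ in (2) and let $a\to0$. The objective tends to $q(1-\eta s_\infty)-\eta\phi(1-q)$, which is positive for small $q$.

Suppose instead that $\eta(s_\infty+s_-)\ge1$. For $q\le\sqrt a$, the objective in (2) is at most $\sqrt a$. For $q>\sqrt a$, use $\phi(t)\ge s_-(1-t)$ and the monotonicity of $\phi(t)/(t-1)$ on $(1,\infty)$. The objective is then at most
$$
a+\Big(1-\eta s_--\eta\frac{\phi(a^{-1/2})}{a^{-1/2}-1}\Big)_+,
$$
which tends to zero. ∎

## EC.4. Proofs of Technical Results in Section 5

The following lemma is a form of the equivalence between entropy and dimension in [16]. We derive the version we need from (RV).

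**Lemma EC.2.** Let $\mathcal H$ be a $[0,1]$-valued class. Suppose that $\mathrm{fat}_\gamma(\mathcal H)\le W(\gamma)$ and $W(2\gamma)\le W(\gamma)/2$ for all $\gamma>0$. For every probability measure $Q$, the class has a $4\gamma$-cover in $L_2(Q)$ of log-size at most $CW(c_0\gamma)$.

*Proof.* First consider a $[-1,1]$-valued class $\mathcal H'$ and $0<\beta\le1/8$. Suppose that $K\ge2$ of its members pairwise differ by more than $1/2$ on sets of measure greater than $\beta$. By a union bound, with positive probability $N=\lceil2\beta^{-1}\log K\rceil$ random points separate all pairs.

Apply (RV) on those points. The ratio $x=(\log K)/D$ satisfies $x\le C\log^2(4ex/\beta)$, and hence $x\le C\log^2(1/\beta)$. A maximal such family therefore has log-size at most $C\,\mathrm{fat}_{c_0}(\mathcal H')\log^2(1/\beta)$. By maximality, it approximates each member of $\mathcal H'$ within $1/2$ outside a set of measure at most $\beta$.

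Now let $\gamma_j=2^j\gamma$, and choose $L\ge0$ with $\gamma_L\ge1$. Given $h\in\mathcal H$, start from $g_L=0$. For $j=L-1,\dots,0$, apply the preceding construction with $\beta=8^{-j-1}$ to the class
$$
\big\{[(h'-g_{j+1})/\gamma_{j+1}]_1:\ h'\in\mathcal H\big\},
$$
where $[\cdot]_1$ denotes clipping to $[-1,1]$. Its dimension at scale $c_0$ is at most $W(c_0\gamma_{j+1})$. Let $e_j$ be the approximant for $h'=h$, and set $g_j=g_{j+1}+\gamma_{j+1}e_j$. The logarithm of the number of possible functions $g_0$ is at most
$$
C\sum_{j\ge0}(j+1)^2\,W(c_0\gamma_{j+1})\le CW(c_0\gamma).
$$
At a point where no approximation fails, $|h-g_0|\le\gamma$. If the first failure occurs at index $j$, then $|h-g_{j+1}|\le\gamma_{j+1}$ and the remaining updates total at most $2\gamma_{j+1}$. Therefore
$$
\|h-g_0\|_{L_2(Q)}^2\le\gamma^2+\sum_{j\ge0}(3\gamma_{j+1})^2\,8^{-j-1}=10\gamma^2.\qquad∎
$$

**Proof of Theorem 3(I).** If $\omega\equiv\infty$, then $D_n=1$ and there is nothing to prove. Otherwise $\omega$ is finite everywhere by (5). From now on put
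$$
\gamma_l=2^{-l},\qquad d_l=\gamma_l\min\Big\{1,\sqrt{V(\gamma_l)/n}\Big\}.
$$
By (5), $V$ changes by at most a factor $C_p$ on each dyadic interval, so $\sum_{l\ge0}d_l\asymp_pD_n$.

For $\gamma\le1$, Theorem 1(I) with $M=\lceil v(18/\gamma)^p\rceil$ gives $\mathrm{fat}_\gamma(\mathcal G)\le C_pV(\gamma)$. For $\gamma>1$ the dimension is zero. By (5), $V(2\gamma)\le2^{1-p}V(\gamma)\le V(\gamma)/2$. Lemma EC.2 thus bounds the empirical $L_2$ entropy of $\mathcal G$ at scale $\gamma$ by $C_pV(\gamma)$.

Chain along the scales $\gamma_l$. Each link contributes at most $C\gamma_l$ by the Cauchy–Schwarz inequality, and at most $C_p\gamma_l\sqrt{V(\gamma_l)/n}$ by the maximal inequality for finite sets. Hence $\mathfrak R_n(\mathcal G)\le C_p\sum_ld_l$. Since $D_n\ge n^{-1/2}$, the claim follows. ∎

**Proof of Theorem 3(II).** Let $v_l=\lceil v\gamma_l^{-p}\rceil$. Since $p>2$, splitting the sum at $\gamma_l=(v/k)^{1/p}$ gives
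$$
\sum_{l\ge0}\gamma_l\min\big\{1,C\sqrt{v_l/k}\big\}\le C_p(v/k)^{1/p}.
$$
By (H) and the subadditivity of $\mathfrak R_k$, there is $\kappa\in(0,1/2]$, depending only on $p$, with the following property. Whenever each $\mathcal H_l$ is a binary class of pseudo-dimension at most $v_l$, every finite sum $\kappa\sum_l\gamma_l\mathcal H_l$ is $[0,1]$-valued and satisfies (4).

Consider first the single class $\kappa\gamma_l\mathcal T_{v_l}$. For $a>0$, the value of (1) for $af$ at level $\eta$ is $a$ times its value for $f$ at level $\eta/a$. So the proof of Theorem 2(II), together with (3) and (5), provides a finite family of distributions over which every rule has average excess risk at least
$$
c\,\kappa\gamma_l\min\bigg\{1,\sqrt{\frac{v_l\big(1+\omega(\kappa\gamma_l/\eta)\big)}n}\bigg\}\ge c_pd_l.\tag{12}
$$

*Indicator and quadratic regularization.* Here $1+\omega(2^jx)\le(1+j)(1+\omega(x))$. Let $l_*$ be the least $l\ge0$ with $V(\gamma_l)\ge n$. Then $\sum_{l\ge l_*}d_l\le2d_{l_*}$, and
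$$
d_{l_*-1-j}\le2^{-j(p/2-1)}\sqrt{1+j}\;d_{l_*-1}\qquad(0\le j<l_*).
$$
Hence $\sum_ld_l\le C_p\max_ld_l$, and (12) at the best scale proves the claim.

*Entropic regularization.* Choose $L$ with $\sum_{l\le L}d_l\ge\frac12\sum_ld_l$. We combine the problems at scales $0,\dots,L$. Use one ball for each tuple $z=(z^0,\dots,z^L)$ of their centers, with all these balls disjoint. Partition the ball of $z$ into cells of equal volume, indexed by tuples of cells of the component balls. Under $\nu_z$, the component cells are then independent and uniform.

Take the losses $f=\kappa\sum_{l\le L}\gamma_lh_{\sigma^l}$, where $h_{\sigma^l}\in\mathcal T_{v_l}$ is evaluated on the $l$-th component cell. This class satisfies (4) by the choice of $\kappa$. Since $\psi(f;z)=\eta\log\mathbb E_{\nu_z}e^{f/\eta}$, independence gives
$$
\psi(f;z)=\sum_{l\le L}\psi(\kappa\gamma_lh_{\sigma^l};z^l).
$$
Draw the hard distribution for each component independently, and let $\mathbb P$ be their product. The excess risk is the sum of the component excess risks. For component $l$, the other coordinates of the data are independent randomization, so (12) still applies. The total average excess risk is therefore at least $c_p\sum_{l\le L}d_l\ge c_pD_n$. ∎
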